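# How Euclidean Is the Mutual Regression Distance?

Claude

*Autonomous unpublished manuscript*

## Abstract

The mutual regression distance (MRD) of Qiao and Fan compares two samples by regressing each on the other with a contractive coefficient matrix. It is used in place of a Euclidean distance, for instance inside Gaussian affinities. In this paper, we ask how far from Euclidean it is. We prove that the map $X\mapsto(XX^\top)^{1/2}$ embeds MRD into Hilbert space with distortion at most $\sqrt{1+2/\pi}<1.28$, for every dimension, sample size and kernel. For nearby samples, and for the geodesic distance induced by MRD, we answer the question exactly. The square root is an optimal embedding in every dimension, and the sharp dimension-free distortion is
$$\kappa=\sqrt{\frac{\cosh\theta_*}{\cosh\theta_*-1}}\approx1.159,\qquad\text{where }\ \theta_*\tanh\frac{\theta_*}{2}=\frac{\pi}{2}.$$
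No embedding of MRD does better than $\kappa$ in all dimensions. Finally, we give closed-form regression coefficients that are always within a factor $1.28$ of optimal. The existing ridge heuristic admits no constant factor.

## 1 Introduction

Many algorithms for clustering, visualization and nearest-neighbor search assume that their inputs lie in a Euclidean space. When the inputs are entire samples, one first chooses a distance between samples. The Euclidean distortion of that distance then measures what is lost by treating samples as vectors [8, 9].

The mutual regression distance was introduced by Qiao and Fan [16]. They proved that it is a pseudometric and is stable under noise, and they applied it to spectral clustering, generative modeling and domain adaptation. Since each evaluation is a convex program with spectral-norm constraints, they compute it with a ridge heuristic.

The Procrustes, or Bures, distance aligns two samples by an orthogonal matrix [6]. Its Euclidean distortion is exactly $\sqrt2$. The upper bound is the inequality of Araki and Yamagami [3] (see also [4]), and the lower bound is given in [9] and [8, Proposition 17].

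MRD replaces one orthogonal matrix by two unrelated contractions. Contractions do not form a group, so the theory of orbit spaces does not apply directly. To our knowledge, the Euclidean distortion of MRD has not been studied.

In this work, we show that mutual regression is strictly closer to Euclidean than orthogonal alignment. The contributions are the following.

- We embed MRD and kernel MRD into Hilbert space with distortion at most $\sqrt{1+2/\pi}\approx1.279$.
- We prove that this embedding is optimal for nearby samples and for geodesic MRD, and we determine the sharp constant $\kappa\approx1.159$.
- We show that the sharp factor $2$ between the Wigner–Yanase and Bures metrics drops to exactly $4/\pi$ in positive semidefinite directions.
- We give a closed-form $1.28$-approximation for the mutual regression problem.

For MRD over all pairs of samples, our results place the dimension-free distortion between $1.159$ and $1.280$. We do not determine that number exactly.

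**Notations.** All matrices are real. We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms. A contraction is a matrix $S$ with $\|S\|_2\le1$. The cone of $m\times m$ positive semidefinite matrices is $\mathcal P_m$, and $\preceq$ is its order. For symmetric $F$, we let $|F|=(F^2)^{1/2}$. We put
$$\Phi(X)=(XX^\top)^{1/2},\qquad h(A,B)=\|A^{1/2}-B^{1/2}\|_F .$$

## 2 Preliminaries and Related Work

This section collects the definitions and published results that we use.

**Mutual regression distance.** For $X_1\in\mathbb R^{m\times n_1}$ and $X_2\in\mathbb R^{m\times n_2}$, the definition in [16] reads
$$\mathrm{MRD}(X_1,X_2)^2=\tfrac12\min_{\|S_{12}\|_2\le1}\|X_1-X_2S_{12}\|_F^2+\tfrac12\min_{\|S_{21}\|_2\le1}\|X_2-X_1S_{21}\|_F^2 .$$
Douglas' lemma [10] states that
$$ZZ^\top\preceq YY^\top\iff Z=YS\ \text{ for some contraction }S.\tag{1}$$
Hence the set of fitted values $X_2S_{12}$ depends on $X_2$ only through $B=X_2X_2^\top$. Also, any other factor of $A=X_1X_1^\top$ equals $X_1Q$ for a contraction $Q$, and right multiplication by $Q$ cannot enlarge a residual. So the first minimum is a function $\delta(A,B)^2$ of $A$ and $B$. We work with
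$$d(A,B)=\sqrt{\delta(A,B)^2+\delta(B,A)^2}=\sqrt2\,\mathrm{MRD}(X_1,X_2).$$
It satisfies the triangle inequality [16]. Appending the columns of $\sqrt\eta\,I$ to both samples shows that
$$d(A+\eta I,B+\eta I)\le d(A,B)\qquad(\eta\ge0).\tag{2}$$

**Euclidean distortion.** Let $\Psi$ map a metric space with distance $\rho$ into a Hilbert space. Its distortion is the least $\lambda$ such that, after rescaling $\Psi$,
$$\rho(x,y)\le\|\Psi(x)-\Psi(y)\|\le\lambda\,\rho(x,y)\quad\text{for all }x,y.$$
The Euclidean distortion of the space is the infimum of $\lambda$ over all $\Psi$.

**Matrix square root.** For matrices of equal size, the Araki–Yamagami inequality [3] is
$$\|\Phi(X)-\Phi(Y)\|_F\le\sqrt2\,\|X-Y\|_F.\tag{3}$$
By Lieb's theorem [15], $\operatorname{Tr}A^{1/2}B^{1/2}$ is jointly concave, so $h^2$ is jointly convex. We also use that the square root is operator monotone.

**Fourier transforms.** With $\hat f(\xi)=\int_{\mathbb R} f(u)e^{i\xi u}du$, the tables [13, §§3.981–3.983] give
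$$\Big(\frac1{\cosh u}\Big)^{\wedge}=\frac{\pi}{\cosh(\pi\xi/2)},\qquad\Big(\frac1{\cosh u+\cosh\theta}\Big)^{\wedge}=\frac{2\pi\sin\theta\xi}{\sinh\theta\,\sinh\pi\xi}.\tag{4}$$
The cases $\theta=0$ and $\xi=0$ are read as limits.

The closest work on the one-sided quantity $\delta$ is that of Alfonsi and Jourdain [2]. By (1), $\delta(A,B)$ is the Bures distance from $A$ to $\{C:0\preceq C\preceq B\}$. They characterize this projection as a Wasserstein projection of Gaussian laws in the convex order.

Several of our tools are borrowed. Proving matrix inequalities through positive definite functions goes back to Kosaki [14] and to Bhatia and Parthasarathy [7]. The linear functionals in Appendix E come from Alberti's variational formula for the fidelity [1]. Differentiating an embedding and averaging over symmetries is a standard way to bound distortion from below [5].

## 3 Square-Root Embedding of MRD

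In this section, we first compare MRD with the Euclidean distance $h$ for arbitrary samples. We then give the sharp results. All proofs are in the appendices.

### 3.1 Arbitrary samples

**Theorem 3.1 (MRD is nearly Euclidean).** For all $m$ and all $A,B\in\mathcal P_m$,
$$d(A,B)\le h(A,B)\le\sqrt{1+2/\pi}\;d(A,B).$$

In particular, $\mathrm{MRD}(X_1,X_2)$ always lies between $0.552$ and $0.708$ times $\|\Phi(X_1)-\Phi(X_2)\|_F$.

### 3.2 Nearby samples and geodesic MRD

Let $\theta_*\approx2.040$ be the unique positive root of $\theta\tanh(\theta/2)=\pi/2$, and let
$$\kappa^2=\frac{\cosh\theta_*}{\cosh\theta_*-1}\approx1.3435 .$$

**Definition 3.2 (Closeness and geodesic MRD).** For $0\le\varepsilon<1$, positive definite matrices $A,B$ are *$\varepsilon$-close* if both are $\succeq(1-\varepsilon)(A+B)/2$. The *geodesic MRD* $\bar d(A,B)$ is the infimum of the $d$-lengths of continuous curves from $A$ to $B$ in $\mathcal P_m$.

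Closeness is the usual situation in two-sample problems. Consider two samples of size $n$ from a law with a nonsingular second-moment matrix. By the law of large numbers, their matrices $X_iX_i^\top$ are $\varepsilon$-close with $\varepsilon\to0$ almost surely.

**Theorem 3.3 (Sharp constant for nearby samples).** If $A$ and $B$ are $\varepsilon$-close, then
$$d(A,B)\le h(A,B)\le\frac{\kappa}{\sqrt{1-\varepsilon}}\,d(A,B).$$
The constant $\kappa$ cannot be decreased.

The next theorem shows that $\kappa$ is a property of MRD itself, independent of our choice of embedding.

**Theorem 3.4 (Optimality of the square root).** Let $\kappa_m$ be the Euclidean distortion of $(\mathcal P_m,\bar d)$.

- The square root attains it: $\bar d\le h\le\kappa_m\bar d$.
- We have $\kappa_m\le\kappa$ for every $m$, and $\kappa_m\to\kappa$ as $m\to\infty$.
- The Euclidean distortion of $(\mathcal P_m,d)$ lies between $\kappa_m$ and $\sqrt{1+2/\pi}$.

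### 3.3 Kernel MRD

Kernel MRD is the MRD of the feature vectors $\phi(X_1)$ and $\phi(X_2)$. These span a finite-dimensional space, so Theorem 3.1 applies. Thus $X\mapsto(\phi(X)\phi(X)^*)^{1/2}$ embeds kernel MRD into the Hilbert–Schmidt operators with distortion below $1.28$, whatever the kernel. In terms of the kernel matrices $\mathcal K_{ij}=\mathcal K(X_i,X_j)$,
$$h^2=\operatorname{Tr}\mathcal K_{11}+\operatorname{Tr}\mathcal K_{22}-2\operatorname{Tr}\big(\mathcal K_{11}^{-1/2}\mathcal K_{12}\mathcal K_{22}^{-1/2}\mathcal K_{21}\big),$$
where inverses are pseudoinverses.

## 4 Theoretical Analysis

The inequality $d\le h$ comes from an explicit construction.

> **Algorithm 1: Closed-form mutual regression**
>
> **Input:** $X_1,X_2$, written in an orthonormal basis of their joint column span.
>
> 1. Set $D_i=\Phi(X_i)$, $Q_i=D_i^{\dagger}X_i$ and $D=(D_1+D_2)/2$.
> 2. Solve $DG+GD=D_1-D_2$, and set $F=D^{1/2}GD^{1/2}$.
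> 3. Solve $DJ+JD=2D^{1/2}|F|D^{1/2}$.
> 4. Set $\Gamma_\pm=\pm G-D^{-1}J$ and $S_\pm=(I+\Gamma_\pm/2)(I-\Gamma_\pm/2)^{-1}$.
>
> **Output:** $S_{12}=Q_2^\top S_+Q_1$ and $S_{21}=Q_1^\top S_-Q_2$.

Here $\dagger$ is the pseudoinverse. The matrix $D$ is positive definite, and both equations are solved entrywise in its eigenbasis.

**Lemma 4.1 (Explicit coefficients).** The outputs of Algorithm 1 are contractions, and
$$\|X_1-X_2S_{12}\|_F^2+\|X_2-X_1S_{21}\|_F^2\le\|\Phi(X_1)-\Phi(X_2)\|_F^2 .$$

For the reverse inequality, we first identify MRD at small scales.

**Definition 4.2 (Tangent norms).** Let $A\succ0$ have eigenvalues $\sigma_i^2$ with $\sigma_i>0$. For a symmetric $H$, written in an eigenbasis of $A$, define
$$b_A(H)^2=\sum_{i,j}\frac{H_{ij}^2}{2(\sigma_i^2+\sigma_j^2)},\qquad w_A(H)^2=\sum_{i,j}\frac{H_{ij}^2}{(\sigma_i+\sigma_j)^2},$$
$$\nu_A(H)^2=\min_{H_+\succeq H}b_A(H_+)^2+\min_{H_-\succeq-H}b_A(H_-)^2 .$$

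The first two are the Bures and Wigner–Yanase metrics [6, 11]. The number $w_A(H)$ is the Frobenius norm of the derivative of the square root at $A$ in direction $H$. The known comparison $b_A^2\le w_A^2\le2b_A^2$ is sharp (see [12]).

**Lemma 4.3 (Linearization of MRD).** Let $A,B$ be $\varepsilon$-close, $C=(A+B)/2$ and $H=A-B$. Then
$$\nu_C(H)\le d(A,B)\le\frac{\nu_C(H)}{\sqrt{1-\varepsilon}},\qquad h(A,B)\le\frac{w_C(H)}{\sqrt{1-\varepsilon}} .$$
Moreover, for every $A\succ0$ and symmetric $H$, both $d(A+tH,A)/t$ and $\bar d(A+tH,A)/t$ tend to $\nu_A(H)$ as $t\downarrow0$.

The following theorem is the central estimate.

**Theorem 4.4 (Sharp comparison of tangent norms).** Let $A\succ0$.

(a) If $H\succeq0$, then $w_A(H)^2\le\frac4\pi\,b_A(H)^2$.

(b) For every symmetric $H$, we have $w_A(H)\le\kappa\,\nu_A(H)$.

With any smaller constant, either inequality fails in all sufficiently large dimensions.

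The near-extremal matrices $A$ have many eigenvalues in geometric progression. For distant samples, we first treat the case where one of the two coefficient matrices is the identity.

**Lemma 4.5 (One contraction).** Let $K=1+2/\pi$. For all $X,Y\in\mathbb R^{m\times m}$ and every contraction $S\in\mathbb R^{m\times m}$,
$$\|\Phi(X)-\Phi(Y)\|_F^2\le K\big(\|X-Y\|_F^2+\|Y-XS\|_F^2\big).\tag{5}$$

This special case already determines the best constant.

**Lemma 4.6 (Reduction to one contraction).** If (5) holds in dimension $m$ for some $K\ge1$ and all such $X,Y,S$, then $h^2\le Kd^2$ on $\mathcal P_m$.

Theorem 3.1 is the combination of Lemmas 4.1, 4.5 and 4.6.

## 5 Applications

### 5.1 Approximating the mutual regression problem

By Lemma 4.1 and Theorem 3.1, Algorithm 1 returns feasible coefficients with objective at most $1.28\,\mathrm{MRD}(X_1,X_2)$. It uses a fixed number of eigendecompositions, inversions and matrix products.

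The heuristic of [16] searches among the ridge solutions $S_{12}(\lambda)=(X_2^\top X_2+\lambda I)^{-1}X_2^\top X_1$ with $\lambda\ge0$. No choice of $\lambda$ gives a constant factor.

**Example 5.1.** Let $X_1=\operatorname{diag}(1+\varepsilon,\sqrt\varepsilon)$ and $X_2=\operatorname{diag}(1,\sqrt\varepsilon)$, so that $d\le h=\varepsilon$. Then
$$S_{12}(\lambda)=\operatorname{diag}\Big(\frac{1+\varepsilon}{1+\lambda},\frac{\varepsilon}{\varepsilon+\lambda}\Big)$$
is a contraction only when $\lambda\ge\varepsilon$. In that case the residual has norm at least $\sqrt\varepsilon/2$. The approximation ratio is therefore unbounded as $\varepsilon\to0$.

### 5.2 Clustering of distributions

The spectral clustering method of [16] is built on the affinity $\exp(-\gamma\,\mathrm{MRD}^2)$. In all sufficiently large dimensions, this is not a positive definite kernel for any $\gamma>0$. Indeed, positive definiteness for one $\gamma$ would extend to all $\gamma$ by rescaling the data. Schoenberg's theorem [17] would then give an isometric Hilbert embedding, contrary to Theorem 3.4.

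Replacing MRD by $h/\sqrt2$ gives a positive definite kernel and changes each distance by a factor below $1.28$. For $N$ samples, linear MRD can then be approximated with $N$ matrix square roots in place of $\binom N2$ regression problems.

## 6 Conclusion

This work measured how far MRD is from a Euclidean distance. The square root of the second-moment matrix reproduces MRD within a factor $1.28$. It is an optimal embedding for nearby samples and for geodesic MRD, with sharp dimension-free distortion $\kappa\approx1.159$. It remains open whether $h\le\kappa d$ for all pairs. By Lemma 4.6, it would suffice to prove (5) with $K=\kappa^2$.

## A Proof for Lemma 4.1

The matrices $G$, $F$ and $J$ are symmetric, and
$$D(\Gamma_\pm+\Gamma_\pm^\top)D=\pm2DGD-(JD+DJ)=2D^{1/2}(\pm F-|F|)D^{1/2}\preceq0 .$$
So $v^\top\Gamma_\pm v\le0$ for every $v$, which gives
$$\|(I-\Gamma_\pm/2)v\|\ge\max\{\|v\|,\ \|(I+\Gamma_\pm/2)v\|\}.$$
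Thus $(I-\Gamma_\pm/2)^{-1}$ and the Cayley transforms $S_\pm$ are contractions. Next,
$$(D_1-D_2S_+)(I-\Gamma_+/2)=D_1-D_2-D\Gamma_+=J+GD,$$
$$(D_2-D_1S_-)(I-\Gamma_-/2)=D_2-D_1-D\Gamma_-=J-GD .$$

In an eigenbasis of $D$, with eigenvalues $s_i$, we have $J_{ij}=\frac{2\sqrt{s_is_j}}{s_i+s_j}|F|_{ij}$. Hence $\|J\|_F^2\le\|F\|_F^2=\operatorname{Tr}(DGDG)$. It follows that
$$\|D_1-D_2S_+\|_F^2+\|D_2-D_1S_-\|_F^2\le2\|GD\|_F^2+2\|J\|_F^2\le\|DG+GD\|_F^2=\|D_1-D_2\|_F^2 .$$

Finally, $Q_i$ is a partial isometry with $X_i=D_iQ_i$ and $X_iQ_i^\top=D_i$. So the outputs are contractions, and their residuals are $(D_1-D_2S_+)Q_1$ and $(D_2-D_1S_-)Q_2$. ∎

## B Proof for Lemma 4.3

**Basic properties.** Maximizing entry by entry gives
$$b_A(H)^2=\max_{L=L^\top}\{\operatorname{Tr}HL-\operatorname{Tr}AL^2\}.\tag{6}$$
The maximizer solves $AL+LA=H$, and the maximum equals $\operatorname{Tr}AL^2$. Since $2\operatorname{Tr}(E^\top LZ)\le\|E\|_F^2+\operatorname{Tr}(ZZ^\top L^2)$, we obtain
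$$b_A(ZE^\top+EZ^\top)\le\|E\|_F\qquad\text{whenever }ZZ^\top\preceq A.\tag{7}$$

For $A,B\succ0$, let $\mathcal M_{A,B}$ be the square of the operator $Z\mapsto A^{1/2}Z+ZB^{1/2}$. In tensor notation,
$$\mathcal M_{A,B}=A\otimes I+I\otimes B+2A^{1/2}\otimes B^{1/2}.$$
It is positive definite, increasing in $(A,B)$ and homogeneous of degree one. Moreover, $w_A(H)^2=\langle H,\mathcal M_{A,A}^{-1}H\rangle$. Together with (6), this shows that
$$A'\succeq sA,\ s>0\quad\Longrightarrow\quad b_{A'}\le s^{-1/2}b_A,\quad\nu_{A'}\le s^{-1/2}\nu_A,\quad w_{A'}\le s^{-1/2}w_A.\tag{8}$$

**The bound on $h$.** With $\Delta=A^{1/2}-B^{1/2}$, we have $H=A^{1/2}\Delta+\Delta B^{1/2}$. So $h(A,B)^2=\langle H,\mathcal M_{A,B}^{-1}H\rangle$. The bound follows from $\mathcal M_{A,B}\succeq(1-\varepsilon)\mathcal M_{C,C}$.

**The lower bound on $d$.** Given a contraction $S$, put $X=A^{1/2}$, $Y=B^{1/2}S$, $Z=(X+Y)/2$ and $E=X-Y$. Then
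$$H_+:=ZE^\top+EZ^\top=A-YY^\top\succeq H,\qquad ZZ^\top\preceq\tfrac12(XX^\top+YY^\top)\preceq C.$$
By (7), $b_C(H_+)\le\|X-Y\|_F$. Thus the first minimum in $\nu_C(H)^2$ is at most $\delta(A,B)^2$. Exchanging $A$ and $B$ handles the second.

**The upper bound on $d$.** Given $H_+\succeq H$, solve $BL+LB=H_+$. Then
$$A\preceq B+H_+\preceq(I+L)B(I+L).$$
By (1), $A^{1/2}=(I+L)B^{1/2}S$ for a contraction $S$. Therefore
$$\delta(A,B)\le\|LB^{1/2}S\|_F\le b_B(H_+)\le(1-\varepsilon)^{-1/2}b_C(H_+).$$
Minimize over $H_+$, and then exchange $A$ and $B$.

**The limits.** Any two points $A+sH$ and $A+s'H$ with $s,s'\in[0,t]$ are $O(t)$-close. By the bounds above and (8), their $d$-distance is $(1+O(t))|s-s'|\,\nu_A(H)$, uniformly in $s,s'$. This gives the limit for $d$ and for the $d$-length of the segment. The distance $\bar d$ lies between the two. ∎

## C Proof for Theorem 4.4

**Step 1: a positivity principle.** Put $u_i=\log\sigma_i$. For an even function $f$ and symmetric matrices $R,R'$, define
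$$[R,R']_f=\sum_{i,j}f(u_i-u_j)\frac{R_{ij}R'_{ij}}{4\sigma_i\sigma_j},\qquad[R]_f=[R,R]_f .$$
Then $b_A(H)^2=[H]_\beta$ and $w_A(H)^2=[H]_\omega$, where
$$\beta(u)=\frac1{\cosh u},\qquad\omega(u)=\frac2{1+\cosh u}.$$
Let $f$ be an even Schwartz function with $\hat f\ge0$. By Fourier inversion, the matrix $(f(u_i-u_j))_{i,j}$ is positive semidefinite. The Schur product theorem then gives
$$[R,R']_f\ge0\qquad\text{for all }R,R'\succeq0.\tag{9}$$

**Step 2: part (a).** By (4), the Fourier transform of $\frac4\pi\beta-\omega$ is
$$\frac4{\cosh(\pi\xi/2)}-\frac{4\pi\xi}{\sinh\pi\xi}=\frac4{\cosh(\pi\xi/2)}\Big(1-\frac{\pi\xi/2}{\sinh(\pi\xi/2)}\Big)\ge0 .$$
Apply (9) with $R=R'=H$.

**Step 3: part (b).** Let $K>1$, and write $K=\cosh\theta/(\cosh\theta-1)$ with $\theta>0$. Define
$$p=2K\beta-\omega>0,\qquad g=\frac{K\beta}{p},\qquad q(u)=\frac1{K+(K-1)\cosh u}=\frac{\cosh\theta-1}{\cosh\theta+\cosh u}.$$
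Direct computation gives $2g=K(1+\cosh u)\,q$, and hence $\beta(2g-1)=q$. Completing the square in $x$ yields, for all real $x,r,r'$,
$$K\beta\big((x+r)^2+(r'-x)^2\big)-\omega x^2=p\big(x+g(r-r')\big)^2+\tfrac K2(\beta-q)(r^2+r'^2)+K(\beta+q)rr'.$$

Write $H_+=H+R$ and $H_-=-H+R'$ with $R,R'\succeq0$. Let $P_{ij}=H_{ij}+g(u_i-u_j)(R_{ij}-R'_{ij})$. Applying the identity to each entry gives
$$K\big(b_A(H_+)^2+b_A(H_-)^2\big)-w_A(H)^2=[P]_p+\tfrac K2\big([R]_{\beta-q}+[R']_{\beta-q}\big)+K[R,R']_{\beta+q}.\tag{10}$$
The term $[P]_p$ is nonnegative because $p>0$. By (4),
$$\frac{\hat q(\xi)}{\hat\beta(\xi)}=\tanh\frac\theta2\cdot\frac{\sin\theta\xi}{\sinh(\pi\xi/2)},\qquad\text{so}\qquad\left|\frac{\hat q(\xi)}{\hat\beta(\xi)}\right|\le\frac{\hat q(0)}{\hat\beta(0)}=\frac2\pi\,\theta\tanh\frac\theta2.\tag{11}$$
For $K=\kappa^2$ we have $\theta=\theta_*$, and the last expression equals $1$. Both $\beta-q$ and $\beta+q$ then have nonnegative Fourier transforms. By (9), every term on the right of (10) is nonnegative. Minimizing over $R$ and $R'$ proves (b).

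**Step 4: sharpness.** Let $f$ be an even Schwartz function with $\int f<0$. By convergence of Riemann sums, there is $\tau>0$ with $\sum_{k\in\mathbb Z}f(k\tau)<0$. Take $\sigma_j=e^{j\tau}$ for $1\le j\le m$, and let $R_{ij}=\sqrt{\sigma_i\sigma_j}$. Then $R\succeq0$, and
$$\frac4m[R]_f=\sum_{|k|<m}\Big(1-\frac{|k|}m\Big)f(k\tau)\longrightarrow\sum_{k\in\mathbb Z}f(k\tau)<0 .$$
So $[R]_f<0$ for all large $m$.

For (a), take $f=c\beta-\omega$ with $c<4/\pi$, and $H=R$. Here $\int f=c\pi-4<0$.

For (b), let $1<K<\kappa^2$. Then $\theta>\theta_*$, so $f=\beta-q$ has negative integral by (11). Take $R'=0$ and $H_{ij}=-g(u_i-u_j)R_{ij}$. Then $P=0$, and (10) gives
$$K\nu_A(H)^2-w_A(H)^2\le\tfrac K2[R]_{\beta-q}<0 .\qquad∎$$

## D Proof for Lemma 4.5

By continuity, we may assume that $X$ is invertible and $\|S\|_2<1$. For $0\le t\le\frac12$, the matrix $X_t=X((1-t)I+tS)$ is then invertible. Let $A_t=X_tX_t^\top$. On this first half of the segment from $X$ to $XS$, the second moment decreases:
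$$\dot A_t=-X\big[I-SS^\top+(1-2t)(I-S)(I-S)^\top\big]X^\top\preceq0 .$$
Theorem 4.4(a), applied to $-\dot A_t$, and (7) give
$$\Big\|\frac{d}{dt}A_t^{1/2}\Big\|_F=w_{A_t}(\dot A_t)\le\frac2{\sqrt\pi}\,b_{A_t}(\dot A_t)\le\frac2{\sqrt\pi}\|X-XS\|_F .$$

Let $Z=(X+XS)/2$. Integrating over $[0,\frac12]$ and applying (3) to $Z$ and $Y$, we obtain
$$\|\Phi(X)-\Phi(Y)\|_F\le\frac2{\sqrt\pi}\|X-Z\|_F+\sqrt2\,\|Z-Y\|_F .$$
By the Cauchy–Schwarz inequality and the parallelogram law, the square of the right side is at most
$$\Big(\frac4\pi+2\Big)\big(\|X-Z\|_F^2+\|Z-Y\|_F^2\big)=\Big(1+\frac2\pi\Big)\big(\|X-Y\|_F^2+\|XS-Y\|_F^2\big).\qquad∎$$

## E Proof for Lemma 4.6

We split a supporting functional of $h^2/K$ into two parts and show that each part bounds one regression error from below. By (2) and the continuity of $h$, it suffices to treat $A,B\succ0$.

For $T\succ0$, define the linear functional
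$$\ell_T(A',B')=\operatorname{Tr}(I-T)A'+\operatorname{Tr}(I-T^{-1})B'.$$
Expanding the squares shows that
$$\|X-Y\|_F^2=\ell_T(XX^\top,YY^\top)+\|T^{1/2}X-T^{-1/2}Y\|_F^2.\tag{12}$$

**Step 1: a supporting functional.** The function $h^2$ is convex, homogeneous of degree one, and differentiable at $(A,B)$. Its gradient $(G_1,G_2)$ at that point therefore satisfies
$$\operatorname{Tr}G_1A'+\operatorname{Tr}G_2B'\le h(A',B')^2\qquad(A',B'\in\mathcal P_m),$$
with equality at $(A,B)$. Fix $\eta>0$, and put $U=(1+\eta)I-G_1/(2K)$ and $V=(1+\eta)I-G_2/(2K)$. Then
$$2\operatorname{Tr}(I-U)A'+2\operatorname{Tr}(I-V)B'\le\frac{h(A',B')^2}{K}-2\eta\operatorname{Tr}(A'+B'),\tag{13}$$
again with equality at $(A,B)$.

Take $A'=xx^\top$ and $B'=yy^\top$. By (3) and $K\ge1$,
$$x^\top Ux+y^\top Vy-2x^\top y\ge\eta(\|x\|^2+\|y\|^2).$$
Taking a Schur complement gives $V\succ0$ and $U\succ V^{-1}$.

**Step 2: splitting.** Define
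$$M=(I-U^{-1/2}V^{-1}U^{-1/2})^{1/2},\qquad T_\pm=U^{1/2}(I\pm M)U^{1/2}.$$
Since $0\prec M\prec I$, we have $0\prec T_-\prec T_+$. Also,
$$T_-+T_+=2U,\qquad T_-^{-1}+T_+^{-1}=2U^{-1/2}(I-M^2)^{-1}U^{-1/2}=2V .$$
So the left side of (13) is $\ell_{T_-}+\ell_{T_+}$. In particular,
$$\ell_{T_-}+\ell_{T_+}\le h^2/K\qquad\text{on }\mathcal P_m\times\mathcal P_m.\tag{14}$$

**Step 3: $T_-\preceq I\preceq T_+$.** Fix a vector $v$. The eigenvalues of $\Theta=T_+^{-1}T_-$ lie in $(0,1)$. Hence the series
$$N=\sum_{k\ge0}\Theta^kvv^\top(\Theta^k)^\top$$
converges, and $N=\Theta N\Theta^\top+vv^\top$.

Let $X=N^{1/2}$. By (1), $\Theta X=XS$ for a contraction $S$. Let $Y=T_-X$, so that also $Y=T_+XS$. Apply (12) to $(X,Y)$ with $T_-$, and to $(XS,Y)$ with $T_+$. The last term of (12) vanishes both times, so
$$\ell_{T_-}(N,YY^\top)=\|X-Y\|_F^2,\qquad\ell_{T_+}(N,YY^\top)=\|XS-Y\|_F^2+v^\top(I-T_+)v .$$
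By (14) and (5), the sum of these is at most $\|X-Y\|_F^2+\|XS-Y\|_F^2$. Thus $v^\top(I-T_+)v\le0$, and $T_+\succeq I$.

Since $\ell_T(A',B')=\ell_{T^{-1}}(B',A')$ and $h$ is symmetric, the pair $T_+^{-1}\prec T_-^{-1}$ also satisfies (14). The same argument gives $T_-^{-1}\succeq I$.

**Step 4: conclusion.** Let $S$ be any contraction, and let $B'=B^{1/2}SS^\top B^{1/2}\preceq B$. By (12) and $I-T_-^{-1}\preceq0$,
$$\|A^{1/2}-B^{1/2}S\|_F^2\ge\ell_{T_-}(A,B')\ge\ell_{T_-}(A,B).$$
So $\delta(A,B)^2\ge\ell_{T_-}(A,B)$. In the same way, $I-T_+\preceq0$ gives $\delta(B,A)^2\ge\ell_{T_+}(A,B)$. Adding these and using the equality case of (13),
$$d(A,B)^2\ge h(A,B)^2/K-2\eta\operatorname{Tr}(A+B).$$
Let $\eta\to0$. ∎

## F Proof for Theorems 3.3 and 3.4

For $A\succ0$, let
$$c(A)=\sup_{H\ne0}\frac{w_A(H)}{\nu_A(H)},$$
and let $c_m$ be the supremum of $c(A)$ in dimension $m$. The function $c$ is continuous by (8). Theorem 4.4(b) says that $c_m\le\kappa$ and $c_m\to\kappa$.

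**Step 1: nearby samples.** For $\varepsilon$-close $A,B$, Lemmas 4.1 and 4.3 give
$$d(A,B)\le h(A,B)\le\frac{c((A+B)/2)}{\sqrt{1-\varepsilon}}\,d(A,B).\tag{15}$$
Moreover, $h(A+tH,A)/d(A+tH,A)\to w_A(H)/\nu_A(H)$ as $t\downarrow0$. Together with Theorem 4.4(b), this proves Theorem 3.3.

**Step 2: $\bar d\le h\le c_m\bar d$.** Since $d\le h$, the curve $((1-t)A^{1/2}+tB^{1/2})^2$ has $d$-length at most $h(A,B)$. Hence $\bar d\le h$.

For the other inequality, take any continuous curve from $A$ to $B$. By Theorem 3.1, continuity for $d$ is ordinary continuity. Translate the curve by $\eta I$ with $\eta>0$, which by (2) does not increase its length. The new curve is a compact subset of the positive definite cone. So for any $\varepsilon\in(0,1)$, it has a partition whose consecutive points are $\varepsilon$-close. Summing (15) shows that $h(A+\eta I,B+\eta I)$ is at most $c_m(1-\varepsilon)^{-1/2}$ times the original length. Now let $\varepsilon,\eta\to0$.

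**Step 3: directions where $\nu_A\ge w_A$.** Let $A=\operatorname{diag}(\sigma_i^2)$. By (6), for all $L_+,L_-\succeq0$,
$$\nu_A(H)^2\ge\operatorname{Tr}H(L_+-L_-)-\operatorname{Tr}A(L_+^2+L_-^2).$$

If $H$ is diagonal, take $L_\pm$ to be the positive and negative parts of $A^{-1}H/2$. This gives $\nu_A(H)\ge w_A(H)$.

If $H=x(e_ie_j^\top+e_je_i^\top)$ with $i\ne j$, we may assume $x\ge0$. The unit vectors
$$v_\pm=\frac{\sqrt{\sigma_j}\,e_i\pm\sqrt{\sigma_i}\,e_j}{\sqrt{\sigma_i+\sigma_j}}$$
satisfy
$$v_\pm^\top Av_\pm=\sigma_i\sigma_j,\qquad v_\pm^\top Hv_\pm=\pm\frac{2x\sqrt{\sigma_i\sigma_j}}{\sigma_i+\sigma_j}.$$
Take $L_\pm=s\,v_\pm v_\pm^\top$ and optimize over $s\ge0$. This gives $\nu_A(H)^2\ge2x^2/(\sigma_i+\sigma_j)^2=w_A(H)^2$.

**Step 4: no embedding does better.** Let $\rho$ be $d$ or $\bar d$. Suppose that a map $\Psi$ from a neighborhood of $A_0\succ0$ into a Hilbert space satisfies
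$$\rho(A,B)\le\|\Psi(A)-\Psi(B)\|\le\lambda\,\rho(A,B).$$
Since $\rho\le h$, the map $\Psi$ is Lipschitz for the Frobenius norm near $A_0$. A Lipschitz map from an open subset of a finite-dimensional space into a Hilbert space is differentiable almost everywhere [5, Chapter 6]. At a point $A\succ0$ of differentiability, Lemma 4.3 shows that the derivative $\Psi'$ satisfies
$$\nu_A(H)\le\|\Psi'H\|\le\lambda\,\nu_A(H)\qquad\text{for all symmetric }H.$$

In an eigenbasis of $A$, write $H=H^0+\sum_{i<j}H^{ij}$. Here $H^0$ is the diagonal of $H$, and $H^{ij}$ keeps the entries $(i,j)$ and $(j,i)$. Let $\Sigma=\operatorname{diag}(\epsilon_i)$ have independent uniform signs. Then
$$\nu_A(\Sigma H\Sigma)=\nu_A(H),\qquad\Sigma H\Sigma=H^0+\sum_{i<j}\epsilon_i\epsilon_jH^{ij}.$$
The random variables $1$ and $\epsilon_i\epsilon_j$ $(i<j)$ are orthonormal. By Step 3,
$$\lambda^2\nu_A(H)^2\ge\mathbb E\|\Psi'(\Sigma H\Sigma)\|^2=\|\Psi'H^0\|^2+\sum_{i<j}\|\Psi'H^{ij}\|^2\ge w_A(H^0)^2+\sum_{i<j}w_A(H^{ij})^2=w_A(H)^2 .$$
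Thus $\lambda\ge c(A)$. Letting $A\to A_0$ gives $\lambda\ge c(A_0)$. By (15), the square root attains this bound in the limit as the neighborhood shrinks.

Consequently, every embedding of $(\mathcal P_m,d)$ or $(\mathcal P_m,\bar d)$ has distortion at least $c_m$. With Step 2, this gives $\kappa_m=c_m$ and the first two claims of Theorem 3.4. With Theorem 3.1, it gives the third. ∎
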